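# Mass–spring–damper normal forms are hard to recognize, even with three inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a controllable state-space system, a rank test decides whether the mechanical normal form of Mayet and Kammermeier exists. That form does not guarantee symmetric or definite mass, damping and stiffness matrices. This work shows that demanding these properties makes the problem intractable. As in the original setting, the outputs are unconstrained.

Deciding whether a rational system is similar to $M\ddot q+D\dot q+Kq=Wu$ with symmetric positive definite $M,D,K$ is NP-hard for every fixed number $p\ge3$ of inputs. This holds even for stable, controllable systems with simple eigenvalues. If the number of inputs is unrestricted, the problem is complete for the existential theory of the reals. In that case there are also solvable integer systems of order $n$ for which the transformation or the mass matrix must have a condition number doubly exponential in $n$. For stable systems without real eigenvalues the problem is convex.

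## 1 Introduction

Identification and model reduction deliver state-space models in coordinates without physical meaning. If the plant is mechanical, one would like a change of state that restores its structure. Mayet and Kammermeier [1] use a transformation $T^T=[X,\;A^TX]$ to turn $\dot x=Ax+Bu$ into a second order equation. For a controllable system of even order with $p$ independent inputs, this is possible exactly when $\operatorname{rank}[B,AB]=2p$ (App. A). The resulting equation is mechanical only in shape, since a damped elastic structure also has symmetric, positive definite coefficients. The transformation is in general far from unique, so it is natural to ask whether the remaining freedom can supply these properties.

Symmetric second order systems are described by self-adjoint triples and sign characteristics [2]. Lancaster and Zaballa [3] derive the constraints that definiteness places on such spectral data. The orthogonality relation involved is known in modal analysis as properness [4]. The closest positive result is due to Dorschky, Reis and Voigt [5]. They recover a symmetric second order form of a passive system with collocated outputs from an ordering condition on its real zeros. There the outputs determine the underlying indefinite inner product, whereas in the setting of [1] it has to be found.

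Taghavian and Sjölund [6] meet a similar non-convex search when symmetrizing transfer matrices, and treat it with one linear program per sign pattern. For a different structure, entrywise nonnegativity, Liu [7] proves that the existence of a suitable similarity is complete for the existential theory of the reals, $\exists\mathbb R$. We are not aware of an earlier complexity lower bound for mechanical structure.

In this work three lower bounds are proved. The problem is NP-hard with three inputs (Thm. 3.2). With an unrestricted number of inputs it is $\exists\mathbb R$-complete (Thm. 4.1), and its solutions may need exponentially many digits (Thm. 4.2). Every system constructed for these theorems has a mechanical normal form in the sense of [1], so the difficulty lies entirely in the physical properties of the coefficients.

## 2 Definite Normal Form

Let $A\in\mathbb R^{n\times n}$ with $n=2m$, and let $B\in\mathbb R^{n\times p}$ have rank $p$. A *mechanical normal form* is given by invertible matrices $T$ and $M$ with

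$$
TAT^{-1}=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}D\end{bmatrix},\qquad TB=\begin{bmatrix}0\\M^{-1}W\end{bmatrix}. \tag{1}
$$

The form is called *symmetric* if $M,D,K$ are symmetric, and *definite* if they are also positive definite. A definite form requires $A$ to be Hurwitz, which is assumed from now on.

A *symmetrizer* is a real symmetric matrix $H$ with $HA=A^TH$. It is *admissible* if $B^THB=0$. Put

$$
Z=-A^2,\qquad S(t)=H(Z-tI),\qquad G(t)=B^TH(tI-Z)^{-1}B,\qquad \mathcal N=\ker B^TH .
$$

The matrix $Z$ has no eigenvalue in $[0,\infty)$. The number of positive squares of a form is denoted by $i_+$. The signature is the number of positive squares minus the number of negative ones.

If $S(t)$ is invertible, then

$$
i_+\big(S(t)|_{\mathcal N}\big)=i_+(S(t))+i_+(G(t))-p. \tag{2}
$$

Indeed, the bordered matrix $\begin{bmatrix}S(t)&HB\\B^TH&0\end{bmatrix}$ has $i_+(S(t)|_{\mathcal N})+p$ positive squares [8], and the Schur complement of $S(t)$ in it is $G(t)$. Admissibility is not needed for Eq. (2).

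### 2.1 Necessary conditions

Given a symmetric form, define $H$ in the coordinates of Eq. (1) by the first of the identities

$$
H=\begin{bmatrix}D&M\\M&0\end{bmatrix},\qquad HA=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad HZ=\begin{bmatrix}0&K\\K&D\end{bmatrix}. \tag{3}
$$

This $H$ is an invertible admissible symmetrizer. It vanishes on the $m$-dimensional subspace $V=\{q=0\}$, so its signature is zero.

With $L(s)=s^2M+sD+K$ one has $B^TH(sI-A)^{-1}B=W^TL(s)^{-1}W$. Taking imaginary parts at $s=\mathrm i\omega$ gives

$$
G(\omega^2)=W^TL(\mathrm i\omega)^{-*}\,D\,L(\mathrm i\omega)^{-1}W\qquad(\omega>0).
$$

Hence $D\succeq0$ implies $G(t)\succeq0$ for $t>0$.

Moreover, $\operatorname{im}B\subset V\subset\mathcal N$, and $S(t)$ restricts to $D$ on $V$. A definite form therefore yields an admissible $H$ with the following properties.

- **(C1)** $H$ is invertible and has signature zero.
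- **(C2)** $B^THZB\succ0$.
- **(C3)** $i_+(S(t)|_{\mathcal N})\ge m$ for all real $t$.

### 2.2 Construction of the transformation

Conversely, let an admissible $H$ satisfy (C1)–(C3). By (C2), $H$ is nondegenerate of signature zero on the $2p$-dimensional space $\operatorname{im}[B,ZB]$. The same then holds on its $H$-orthogonal complement $U$.

The decomposition $\mathcal N=\operatorname{im}B\oplus U$ is orthogonal for every $S(t)$. Thus, given (C1) and (C2), condition (C3) is equivalent to

$$
i_+\big((\cos\varphi\,HZ+\sin\varphi\,H)|_U\big)\ge m-p\qquad\text{for all }|\varphi|\le\pi/2. \tag{4}
$$

The space $U$ depends continuously on $B$, and $\varphi$ ranges over a compact set. So the conditions persist under small changes of $B$ that preserve $B^THB=0$.

By App. B, Eq. (4) gives a subspace of $U$ of dimension $m-p$ on which $H$ vanishes and $HZ$ is positive definite. Adding $\operatorname{im}B$ gives a subspace $V=\operatorname{im}Y$, with $Y\in\mathbb R^{n\times m}$, such that

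$$
Y^THY=0,\qquad Y^THZY\succ0,\qquad \operatorname{im}B\subset V=\ker Y^TH .
$$

Next, $\Phi(t)=Y^TH(tI-Z)^{-1}Y$ is invertible for $t\ge0$. To see this, let $\Phi(t)c=0$. Then $v=(tI-Z)^{-1}Yc$ lies in $V$, and so does $Zv=tv-Yc$. Hence $v^THZv=0$, which forces $v=0$ and $c=0$.

Since $t^2\Phi(t)\to Y^THZY$ as $t\to\infty$, it follows that $\Phi(t)\succ0$ on $[0,\infty)$. For Hurwitz $A$ one has

$$
-\frac\pi2A=\int_0^\infty A^2(\omega^2I+A^2)^{-1}\,d\omega=\int_0^\infty\big(I-\omega^2(\omega^2I-Z)^{-1}\big)\,d\omega ,
$$

and therefore $Y^THAY=\frac2\pi\int_0^\infty\omega^2\Phi(\omega^2)\,d\omega\succ0$.

Normalize $Y$ so that $Y^THAY=I$, and take $X=HY$ and $T^T=[X,\;A^TX]$. Then $TY=[0,\;I]^T$. Any vector in $\ker T$ lies in $V$, so $T$ is invertible. It yields Eq. (1) with $M=I$.

The relation $T^T[I,\;0]^T=HY$ shows that, in the new coordinates, $H=\begin{bmatrix}H_{11}&I\\I&0\end{bmatrix}$. Symmetry of $HA$ then gives $D=H_{11}$ and $K=K^T$. By Eq. (3), $D=Y^THZY\succ0$. Finally $K\succ0$, because $L(s)$ is invertible for all $s\ge0$ and positive definite for large $s$. This proves the following criterion.

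**Theorem 2.1 (Definite Normal Form).** *Let $A$ be Hurwitz.*

*(a) A symmetric form yields an admissible $H$ satisfying (C1). If $D\succeq0$, then also $G(t)\succeq0$ for all $t>0$.*

*(b) A definite form exists if and only if some admissible $H$ satisfies (C1)–(C3).*

*(c) For fixed $A$ and $H$, conditions (C1)–(C3) persist under small changes of $B$ that preserve $B^THB=0$.*

### 2.3 Two easy cases

A controllable single-input system of even order with simple, stable eigenvalues always has a definite form. Split it into real subsystems of order two and put each in controllable canonical form.

Now let $p$ be arbitrary, and suppose that $A$ has no real eigenvalue. Then neither has $Z$. For an invertible symmetrizer $H$, the inertia of $S(t)$ is constant in $t$ and equals that of both $H$ and $-H$. So (C1) holds, and $i_+(S(t))=m$. By Eq. (2), condition (C3) becomes $G(t)\succ0$ for all real $t$.

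Together with (C2), this defines an open convex cone in the linear space of admissible matrices. A definite form exists if and only if the cone is nonempty and the space contains an invertible matrix. The non-convexity exploited below comes from the signs attached to real eigenvalues.

## 3 Systems with Three Inputs

### 3.1 A family of systems

The data of the construction are:

- numbers $0>z_1>\dots>z_r\ge-1$, with $r$ even, each the negative of a rational square;
- positive rationals $\mu_1,\dots,\mu_N$;
- nonzero rationals $\alpha_j,\beta_j$ for $1\le j\le r$.

Put $\nu(z)=\sum_{l=1}^N\mu_l/(l-z)$. The system is specified in modal coordinates. For an eigenvalue $\lambda$ of $A$, let $z=-\lambda^2$ and let $b^T$ be the corresponding row of $B$.

| Modes | Eigenvalues | Row $b^T$ |
|---|---|---|
| real | $-\sqrt{-z_j}$, $\;1\le j\le r$ | $\big(\alpha_j,\ \beta_j,\ (\alpha_j+\beta_j)\nu(z_j)-\alpha_j\beta_j\big)$ |
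| group 1 | $N+1$ conjugate pairs | $(1,\ 0,\ \nu(z))$ |
| group 2 | $N+1$ conjugate pairs | $(0,\ 1,\ \nu(z))$ |
| group 3 | one conjugate pair | $(0,\ 0,\ 1)$ |

The nonreal eigenvalues are $-1\pm\mathrm il$ for $l=1,\dots,2N+3$. Passing to real and imaginary parts gives rational matrices $A$ and $B$.

The eigenvalues are simple and all rows are nonzero, so the system is controllable. Suppose $Bc+ABc'=0$ with real $c,c'$. Group 3 gives $c_3=c_3'=0$, and groups 1 and 2 then give $c=c'=0$. By App. A, a mechanical normal form exists.

A symmetrizer assigns a weight $h_j$ to each mode, with conjugate weights on conjugate modes. Summing over all modes,

$$
B^THB=\sum_j h_jb_jb_j^T,\qquad G(t)=\sum_j\frac{h_jb_jb_j^T}{t-z_j}.
$$

Each conjugate pair contributes zero to the signature. On the real modes use the variables $w_j=h_j\alpha_j\beta_j$, and define

$$
\sigma_j=\operatorname{sign}(\alpha_j\beta_jw_j),\qquad y_l=\mu_l\sum_{j=1}^r\frac{w_j}{l-z_j},
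$$

$$
\ell_1=\sum_{j=1}^r\alpha_jw_j-\sum_{l=1}^N y_l,\qquad \ell_2=\sum_{j=1}^r\beta_jw_j-\sum_{l=1}^N y_l .
$$

Write $\|y\|=\sum_l|y_l|$. For every symmetrizer, substitution of the rows gives

$$
(B^THB)_{12}=\sum_{j=1}^r w_j,\qquad \mu_lG_{12}(l)=y_l,\qquad \sum_{l=1}^N\mu_lG_{ee}(l)-(B^THB)_{e3}=\ell_e\quad(e=1,2). \tag{5}
$$

The nonreal modes cancel in the last identity. Their weights are otherwise free, which leads to the following description.

**Lemma 3.1.** *Consider vectors $w\in\mathbb R^r$ with nonzero entries, $\sum_jw_j=0$ and $\sum_j\sigma_j=0$.*

*(a) If the system has a symmetric form with $D\succeq0$, then some such $w$ satisfies $\ell_1,\ell_2\ge0$ and $\ell_1+\ell_2\ge2\|y\|$.*

*(b) If some such $w$ satisfies $\ell_1,\ell_2>\|y\|$ and $\sigma_1+\dots+\sigma_j\ge0$ for all $j$, then the system has a definite form.*

Part (a) follows from Thm. 2.1(a) and Eq. (5), since $G(l)\succeq0$ gives $G_{11}(l)+G_{22}(l)\ge2|G_{12}(l)|$. Part (b) is proved in App. C.

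### 3.2 Choice of the data

The problem SUBSET PRODUCT asks, for positive integers $a_1,\dots,a_k$ and $a$, whether $\prod_{i\in\mathcal S}a_i=a$ for some subset $\mathcal S$. It is NP-complete [9, SP14]. After deleting ones and appending copies of $a+1$, we may assume that $a_i\ge2$ and that $k\ge2$ is even.

The idea is to force $w$ to encode, up to a small error, a polynomial of degree $k$. Signature zero will then place each of its roots at one of two prescribed positions. Put

$$
\epsilon=\frac1{20a},\qquad C=2\max_i a_i,\qquad \theta=aC^{k(k+1)/2},\qquad r=6k+2,\qquad N=r-1,
$$

$$
L_0=r^r,\qquad \Gamma=\big((k+2)C^{k+1}\big)^{k+1},\qquad \Lambda=\frac{6\Gamma}\epsilon,\qquad \delta=\frac{\epsilon}{96\,rL_0\Gamma}.
$$

**Nodes.** Each node $z_j$ carries a sign $s_j$. From right to left, the nodes are the following.

1. A *cluster* $z_j=-(j\delta)^2$ for $1\le j\le2k+1$, with $s_j=1$.
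2. *Windows* $i=k,\dots,1$, each consisting of two pairs of nodes. Let $\rho(c)=-1/(1+c)$. Window $i$ has one pair for $c=C^i$ and one for $c=a_iC^i$. The two nodes of a pair lie strictly on either side of $\rho(c)$, within the image under $\rho$ of $[(1-\epsilon/k)c,(1+\epsilon/k)c]$. The right node has sign $-(-1)^i$ and the left node has sign $(-1)^i$.
3. The node $z_r=-1$, with $s_r=-1$.

Consecutive values of $c$ differ by a factor of at least two, so the pairs occupy disjoint intervals. Suitable negatives of rational squares are found by bisection. Let $\Delta$ be the least distance between two nodes, and put $L_1=(k+1)\Delta^{-k}$.

**Linear forms.** Let

$$
\chi(z)=\prod_{j=1}^r(z-z_j),\qquad Q(z)=\prod_{l=k+2}^N(z-l),\qquad f_j=\frac{\chi'(z_j)}{Q(z_j)}\,w_j .
$$

The degree $5k$ of $Q$ is even, so $Q\ge1$ on $(-\infty,k+1]$. Define $\alpha_j'$ and $\beta_j$ by the following identities in $w$:

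$$
\sum_j\alpha_j'w_j=\Lambda\Big(\frac{f_r}\theta-(1-\epsilon)f_1\Big),\qquad
\sum_j\beta_jw_j=\Lambda\Big((1+\epsilon)f_1-\frac{f_r}\theta\Big)+\frac1{4rL_0}\sum_{1<j<r}s_jf_j .
$$

Let $\Omega$ be the least integer exceeding both $192L_0L_1^2\Gamma/\epsilon$ and $r\max_j|\alpha_j'|$. Finally, put

$$
\mu_l=\begin{cases}\chi(l)/Q(l),&l\le k+1,\\ \Omega\,\chi(l),&l>k+1,\end{cases}\qquad \alpha_j=\alpha_j'+\nu(z_j).
$$

All data are computable in polynomial time. Since $\nu(z_j)\ge\Omega/r$, we have $\alpha_j>0$. Also, $\beta_jw_j$ is a positive multiple of $s_jf_j$. Hence

$$
\sigma_j=\operatorname{sign}(s_jf_j). \tag{6}
$$

**Basic estimates.** If $\sum_jw_j=0$, then $\sum_jw_j/(t-z_j)=F(t)/\chi(t)$ for a polynomial $F$ of degree at most $N-1$. Every such $F$ occurs, and $f_j=F(z_j)/Q(z_j)$.

Let $P$ be the polynomial of degree at most $k$ with $P(l)=y_l$ for $1\le l\le k+1$. Then $F-QP$ has degree at most $N-1$. It vanishes at $l\le k+1$ and equals $y_l/\Omega$ at the remaining points $l\le N$.

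The Lagrange polynomials for $\{1,\dots,k+1\}$ and for $\{1,\dots,N\}$ are bounded by $L_0$ on $[-1,0]$, and so are their derivatives. Therefore

$$
|P|,\,|P'|\le L_0\|y\|\ \text{ on }[-1,0],\qquad |f_j-P(z_j)|\le L_0\|y\|/\Omega. \tag{7}
$$

In particular $|f_j|\le2L_0\|y\|$. Together with $\sum_ly_l=\sum_j\nu(z_j)w_j$, this gives

$$
\ell_1=\Lambda\Big(\frac{f_r}\theta-(1-\epsilon)f_1\Big),\qquad \ell_2=\Lambda\Big((1+\epsilon)f_1-\frac{f_r}\theta\Big)+E,\qquad |E|\le\tfrac32\|y\|. \tag{8}
$$

The cluster lies within $r\delta$ of zero. So if $\|y\|\le24\Gamma$, then $P$ varies by at most $\epsilon/4$ on $[z_{2k+1},0]$.

### 3.3 From a subset to a normal form

Let $\mathcal S$ be a solution. Put $c_i=a_iC^i$ for $i\in\mathcal S$ and $c_i=C^i$ otherwise. Choose $w$ by

$$
F=QP,\qquad P(z)=\prod_{i=1}^k\big(1+(1+c_i)z\big).
$$

Then $y_l=0$ for $l>k+1$, and $\|y\|\le\Gamma$. Moreover $f_j=P(z_j)\neq0$ for all $j$, with $f_r=\prod_ic_i=\theta$, and $|f_j-1|\le\epsilon/4$ on the cluster. Eq. (8) gives $\ell_1\ge3\Gamma$ and $\ell_2\ge\frac32\Gamma$. Both exceed $\|y\|$.

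The root $\rho(c_i)$ lies in one of the pairs of window $i$, and $P$ has sign $(-1)^i$ just to its right. By Eq. (6), the signs $\sigma_j$ start with $2k+1$ plus signs. Each window then contributes $(-,-,+,-)$ or $(-,+,-,-)$, and one minus sign comes last. All partial sums are nonnegative and the total is zero. Lemma 3.1(b) provides a definite form.

### 3.4 From a normal form to a subset

Suppose there is a symmetric form with $D\succeq0$, and take $w$ from Lemma 3.1(a). Since $F\ne0$, also $y\ne0$. Eq. (8) and $\ell_1+\ell_2\ge2\|y\|$ give

$$
\|y\|\le4\Lambda\epsilon f_1=24\Gamma f_1 .
$$

So $f_1>0$, and we scale $w$ to have $f_1=1$. The inequalities $\ell_1,\ell_2\ge0$ then yield

$$
1-\epsilon\le f_r/\theta\le1+7\epsilon. \tag{9}
$$

The error in Eq. (7) is now at most $\eta=24L_0\Gamma/\Omega$. To remove its effect on signs, let $\tilde P$ be the polynomial of degree at most $k$ that interpolates $f_j$ at $k+1$ nodes where $|f_j|$ is smallest.

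A polynomial of degree at most $k$ that is bounded by one at $k+1$ nodes is bounded by $L_1$ on $[-1,0]$. Hence $|\tilde P-P|\le L_1\eta$ on $[-1,0]$, and for all $j$

$$
|\tilde P(z_j)-f_j|\le\eta':=(L_1+1)\eta\le\frac{\epsilon}{4L_1}.
$$

Let $f_*$ be the largest of the $k+1$ interpolated moduli. Then $1-\eta'\le\tilde P(z_1)\le L_1f_*$, so $f_*>\eta'$. Every other node has $|f_j|\ge f_*$. Thus $\tilde P(z_j)$ has the sign of $f_j$ at every node. Furthermore,

$$
|\tilde P-1|\le\epsilon\ \text{ on }[z_{2k+1},0],\qquad |\tilde P(-1)/\theta-1|\le8\epsilon, \tag{10}
$$

where the second bound uses Eq. (9).

The cluster therefore contributes $2k+1$ to $\sum_j\sigma_j=0$, and the last node contributes $-1$. So at least $k$ pairs carry two minus signs. At such a pair in window $i$, the polynomial $\tilde P$ has sign $(-1)^i$ at the right node and the opposite sign at the left node.

These pairs account for all roots of $\tilde P$. Two of them cannot belong to the same window, since another root would then lie between them. Hence every window contains exactly one root, and

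$$
\tilde P(z)=\tilde P(0)\prod_{i=1}^k\big(1+(1+\tilde c_i)z\big),\qquad |\tilde c_i/c_i-1|\le\epsilon/k,\qquad c_i\in\{C^i,a_iC^i\}.
$$

Let $\mathcal S=\{i:c_i=a_iC^i\}$. Since $\prod_i\tilde c_i=\tilde P(-1)/\tilde P(0)$, Eq. (10) gives

$$
\Big|\frac1a\prod_{i\in\mathcal S}a_i-1\Big|=\Big|\frac1\theta\prod_{i=1}^kc_i-1\Big|\le12\epsilon<\frac1a .
$$

The product over $\mathcal S$ is an integer, so it equals $a$.

For $p>3$, append $p-3$ separate damped oscillators, each with its own input and a new pair of nonreal eigenvalues. This preserves definite forms. It changes neither the signature nor Eq. (5), so both directions remain valid. The outcome is the first lower bound.

**Theorem 3.2 (Three Inputs).** *For every fixed $p\ge3$, it is NP-hard to decide whether a rational system $(A,B)$ with $p$ inputs has a definite normal form. More precisely, it is NP-hard to distinguish systems with a definite form from systems that have no symmetric form with $D\succeq0$. This holds for controllable systems that have a mechanical normal form and whose state matrix is Hurwitz, has simple eigenvalues and is given in real modal form.*

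## 4 Systems with Many Inputs

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP. The existence of a definite form belongs to $\exists\mathbb R$: use $T$, $W$, Cholesky factors of $M,D,K$, and the required inverses as unknowns.

### 4.1 Inequalities as a signature condition

Solvability of a system of strict quadratic inequalities with integer coefficients is $\exists\mathbb R$-hard. This follows from the hardness of realizing simple planar order types, due to Mnëv and Shor [10, 11, 12].

Clear denominators after writing each product as a difference of squares. Then replace each term $c\,\ell'^2$ by $c\,v$, where $v$ is a new unknown subject to $c(\ell'^2-v)>0$. This gives an equivalent system

$$
\tau_i\big(\ell_i(v)-\ell_i'(v)^2\big)>0,\qquad\tau_i\in\{1,-1\}, \tag{11}
$$

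with integer affine forms $\ell_i,\ell_i'$ in $v_1,\dots,v_e$. Homogenize these forms with a variable $v_0$, and set

$$
H_0(v)=\bigoplus_i\tau_i\begin{bmatrix}v_0&\ell_i'(v)\\ \ell_i'(v)&\ell_i(v)\end{bmatrix}\ \oplus\bigoplus_{i:\,\tau_i=1}(-v_0I_2).
$$

Let $v_0=1$ and let $H_0(v)$ be invertible. Block $i$ has signature $\tau_i+1$ if its inequality holds, and $\tau_i-1$ otherwise. So, for $v_0=1$, the matrix $H_0(v)$ is invertible with signature zero exactly when $v$ solves Eq. (11).

### 4.2 Linear relations from cubic graphs

Rows of $B$ are now written as linear forms in the inputs, and $B^THB$ as a quadratic form in the inputs. The system starts with a *core*. It has one state for each row of $H_0$, and each of these states is driven by its own input $\xi_i$. Write

$$
\xi^TH_0(v)\,\xi=\sum_{l=0}^ev_l\,q_l(\xi).
$$

Further states are added in *modules*. A module is specified by an integer $d\ge3$ and by integer linear forms $\psi_i,\psi_i'$, $i\in\mathbb Z/d$, in inputs that are already present.

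Consider the graph that joins $(+,i)$ to $(-,i)$, $(-,i+1)$ and $(-,i+2)$. It is simple, connected, cubic and bipartite. Each edge receives a new input. A vertex $(\pm,i)$ with edge inputs $\eta_1,\eta_2,\eta_3$ receives four states, with rows

$$
\eta_1+s\eta_2+s'\eta_3+ss'(\psi_i\pm\psi_i'),\qquad s,s'\in\{1,-1\}.
$$

Each of these states will have an eigenvalue of its own, so a symmetrizer assigns it a scalar weight.

The monomials $\eta_1\eta_2$, $\eta_1\eta_3$ and $\eta_2\eta_3$ occur at only one vertex of the module. They cancel exactly when the four weights at that vertex have a common value $h$. The vertex then contributes $4h\big(\eta_1^2+\eta_2^2+\eta_3^2+(\psi_i\pm\psi_i')^2\big)$. The squares of the edge inputs cancel exactly when adjacent vertices have opposite weights.

Thus the module's edge inputs disappear from its contribution to $B^THB$ if and only if its weights equal $\pm\gamma$ at the vertices $(\pm,i)$, for some $\gamma\in\mathbb R$. Its contribution is then

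$$
16\,\gamma\sum_i\psi_i\psi_i', \tag{12}
$$

and its signature is zero.

For each $l=0,\dots,e$, add a module with $\sum_i\psi_i\psi_i'=q_l$. Use one index per monomial, and pad with zeros if necessary. Let $2m_2$ and $p_2$ be the numbers of states and inputs obtained so far.

Add one last module, the *reservoir*, with $d=p_2+m_2$. In it all $\psi_i'$ vanish, and the $\psi_i$ list the $p_2$ existing inputs, followed by zeros. The complete system has $m=4d+m_2$ and $p=3d+p_2$.

The matrix $A$ is diagonal. The eigenvalues $-1,-2,-3,\dots$ are assigned in the following order:

1. the plus states of the reservoir;
2. all states outside the reservoir;
3. the minus states of the reservoir.

The two states of each $2\times2$ core block share one eigenvalue, and all other eigenvalues are simple. The rows belonging to each eigenvalue are independent, so the system is controllable.

Apply Eq. (12) first to the reservoir, whose contribution is zero, and then to the other modules. The admissible symmetrizers are exactly those with an arbitrary reservoir parameter, parameters $\gamma_l=-v_l/16$ in the other modules, and core part $H_0(v)$.

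Suppose a symmetric form exists. By Thm. 2.1(a), some admissible $H$ is invertible with signature zero. Then $v_0\ne0$, and $H_0(v)$ is invertible with signature zero. Hence $v/v_0$ solves Eq. (11).

### 4.3 Existence of a definite form

Let the index 1 refer to the reservoir and the index 2 to all other states. Give the reservoir the parameter $\gamma=1$, so that $B_1^TH_1B_1=0$. The four rows at each vertex form a Hadamard pattern, so $B_1$ has full column rank $p$.

For $\lambda$ between the plus and minus eigenvalues of the reservoir, $H_1(A_1-\lambda I)\succ0$. Hence $B_1^TH_1A_1B_1\succ0$, and the $H_1$-Gram matrix of $[B_1,A_1B_1]$ is invertible. So $\operatorname{rank}[B,AB]=2p$, and a mechanical normal form always exists by App. A.

Now let Eq. (11) be solvable. The inequalities are strict, so there is a solution with $v_0=1$ and all $v_l\neq0$. The corresponding $H=H_1\oplus H_2$ is admissible, and both summands are invertible with signature zero.

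We check (C2) and (C3) for the modified input matrix $\begin{bmatrix}B_1\\0\end{bmatrix}$. For this matrix, $\mathcal N=\mathcal N_1\oplus\mathbb R^{2m_2}$. Let $J$ be the open interval between the plus and minus eigenvalues of $Z_1$. It contains the spectrum of $Z_2$.

- Let $t\in J$. Then $S_1(t)\succ0$, which gives (C2). It also gives (C3) at $t$, because $\dim\mathcal N_1=8d-p=m$.
- Let $t\notin J$. Extend $\operatorname{im}B_1$ to a subspace of dimension $4d$ on which $H_1$ vanishes. This subspace lies in $\mathcal N_1$. On it $S_1(t)$ does not depend on $t$, so it is positive definite. Moreover, $Z_2-tI$ is definite and commutes with $H_2$, so $i_+(S_2(t))=m_2$. This gives $4d+m_2=m$ positive squares.

By Thm. 2.1(b) and (c), the input matrix $\begin{bmatrix}B_1\\\zeta B_2\end{bmatrix}$ admits a definite form for small $\zeta\ne0$. Rescaling the states with index 2 turns this system into $(A,B)$.

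**Theorem 4.1 (Many Inputs).** *With the number of inputs unrestricted, deciding whether a rational system has a definite normal form is $\exists\mathbb R$-complete. It is $\exists\mathbb R$-hard even to distinguish systems with a definite form from systems without any symmetric form. This holds for controllable integer systems that have a mechanical normal form and whose state matrix is diagonal and Hurwitz, with eigenvalues of multiplicity at most two.*

### 4.4 Size of the transformation

Apply the construction to the inequalities

$$
v_1>2^2,\qquad v_{i+1}>v_i^2\quad(1\le i<k).
$$

This is the repeated squaring of Khachiyan's example in semidefinite programming [13]. The resulting system has order $n=O(k)$, integer entries of modulus at most $n$, and a definite form.

Take any definite form, and let $H$ be the symmetrizer from Eq. (3). By Sec. 4.2, $H$ has a diagonal block $-v_0I_2$ and a diagonal entry $v_k$, with $v_k/v_0>2^{2^k}$. Its spectral condition number therefore satisfies $\kappa(H)>2^{2^k}$.

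On the other hand, put $\hat D=M^{-1/2}DM^{-1/2}$ and $\hat T=\operatorname{diag}(M^{1/2},M^{1/2})\,T$. Then

$$
H=\hat T^T\begin{bmatrix}\hat D&I\\I&0\end{bmatrix}\hat T,\qquad \|\hat D\|\le\operatorname{tr}\hat D=-\operatorname{tr}A\le n^2 .
$$

The middle factor and its inverse both have norm at most $n^2+1$. Hence $\kappa(H)\le(n^2+1)^2\kappa(T)^2\kappa(M)$. This gives a lower bound that needs no complexity assumption.

**Theorem 4.2 (Size of Solutions).** *There is a constant $c>0$ with the following property. For infinitely many $n$, some controllable system of order $n$, with integer entries of modulus at most $n$, has a definite normal form, and each of its definite forms satisfies*

$$
\kappa(T)^2\,\kappa(M)\ge2^{2^{cn}} .
$$

In particular, a rational pair $(T,M)$ needs exponentially many digits. The same systems have a mechanical normal form with a rational $T$ of polynomial length (App. A).

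## 5 Conclusion

Unless P = NP, the existence test for the mechanical normal form has no polynomial-time extension to symmetric positive definite coefficients, even for three inputs. Stable, controllable single-input systems of even order with simple eigenvalues always have such a form. For stable systems without real eigenvalues the problem is convex.

The case of two inputs with real eigenvalues is not settled here. The lower bounds also concern exact similarity, and the three-input instances contain exponentially close eigenvalues. The complexity of finding an approximate mass–spring–damper model within a moderate tolerance remains open.

## A Existence of the Mechanical Normal Form

This elementary fact is included to keep the paper self-contained. Let $(A,B)$ be controllable, with $n=2m$. Eq. (1) clearly implies $\operatorname{rank}[B,AB]=2p$.

Conversely, it suffices to find an $m$-dimensional subspace $V\supset\operatorname{im}B$ with $V+AV=\mathbb R^n$. If the columns of $X$ form a basis of $V^\perp$, then $T^T=[X,\;A^TX]$ is invertible and gives Eq. (1).

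The condition on $V$ is invariant under state feedback, so we may assume Brunovský form [14]. The state space then consists of chains $e_1\mapsto e_2\mapsto\dots\mapsto0$ whose first vectors span $\operatorname{im}B$. The rank condition makes every chain have length at least two.

- From a chain of even length, take the vectors with odd index.
- The chains of odd length can be paired. From $e_1,\dots,e_{2a+1}$ and $f_1,\dots,f_{2b+1}$, take $e_1,e_3,\dots,e_{2a-1}$, then $f_1,f_3,\dots,f_{2b-1}$, and finally $e_{2a+1}+f_{2b}$.

These vectors span a suitable $V$.

For rational data, write $X=X_0E$, where $X_0$ is a rational basis of $\ker B^T$. Then $\det T$ is a nonzero polynomial of degree at most $n$ in the entries of $E$. It is therefore nonzero for some $E$ with entries in $\{0,\dots,n\}$.

## B Pairing of Real Eigenvalues

Let $H,F$ be symmetric forms on $\mathbb R^{2k}$, with $H$ invertible of signature zero. Suppose $i_+(\cos\varphi\,F+\sin\varphi\,H)\ge k$ for all $|\varphi|\le\pi/2$. We construct a $k$-dimensional subspace on which $H=0$ and $F\succ0$. The pairing used is the ordering of sign characteristics found in [3, 5].

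The hypothesis is open in $F$. So $F$ may be replaced by a slightly smaller form for which $H^{-1}F$ has simple eigenvalues. The space then splits into real invariant lines and planes, mutually orthogonal for both forms.

On each plane $H$ is indefinite. In a suitable basis, $H=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $F=\begin{bmatrix}a&b\\b&c\end{bmatrix}$. The eigenvalues are nonreal, so $ac<0$. Hence one basis vector is $H$-neutral and $F$-positive, and we select it. On the plane, $i_+(F-tH)=1$ for all real $t$.

The lines are spanned by vectors $e_i^\pm$, $1\le i\le g$, on which $H=\pm1$ and $F=\pm t_i^\pm$. Order both lists $t_i^\pm$ decreasingly. The hypothesis says that, for every real $t$,

$$
\#\{j:t_j^+>t\}+\#\{j:t_j^-<t\}\ge g .
$$

Taking $t=t_i^-$ gives $t_i^+>t_i^-$. Thus $e_i^++e_i^-$ is $H$-neutral and $F$-positive. These $g$ vectors and the vectors selected in the planes span the required subspace.

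## C Proof of Lemma 3.1(b)

Let $\chi_1,\chi_2,\chi_3$ be the monic polynomials whose roots are the values $z$ of the three groups. They are positive on $\mathbb R$ and have degrees $2N+2$, $2N+2$ and $2$.

**First symmetrizer.** Define $H^1$ by $h_j=w_j/(\alpha_j\beta_j)$ on the real modes, and choose the other weights as follows.

For $e=1,2$, group $e$ contributes $R_e(t)/\chi_e(t)$ to $G_{ee}$, where $R_e$ is an arbitrary real polynomial of degree at most $2N+1$. It contributes the coefficient of $t^{2N+1}$ in $R_e$ to $(B^THB)_{ee}$. It does not affect the other entries of the leading $2\times2$ blocks. So we can arrange

$$
(B^TH^1B)_{ee}=0,\qquad \mu_lG^1_{ee}(l)=|y_l|+\frac{\ell_e-\|y\|}N\quad(1\le l\le N).
$$

By Eq. (5), the off-diagonal entries of $B^TH^1B$ vanish. The weights of group 3 are chosen to make the last diagonal entry vanish. Thus $H^1$ is admissible, and the leading $2\times2$ block of every $G^1(l)$ is positive definite.

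**Second symmetrizer.** Let $\Pi(z)=\prod_{l=1}^N(z-l)$. Define $H^0$ by the weights $\Pi(z)^2/\chi_e'(z)$ on groups $e=1,2$, by $1/\chi_3'(z)$ on group 3, and by zero on the real modes. Consider the polynomial vectors

$$
g_1=\Pi\,(1,0,\nu)^T,\qquad g_2=\Pi\,(0,1,\nu)^T,\qquad g_3=(0,0,1)^T .
$$

Partial fractions give

$$
G^0(t)=\sum_{e=1}^3\frac{g_e(t)g_e(t)^T}{\chi_e(t)},\qquad \lim_{t\to\infty}t^2G^0(t)=I .
$$

Hence $H^0$ is admissible. For real $t$, the matrix $G^0(t)$ is positive definite except at $t=1,\dots,N$. There it is semidefinite, with kernel spanned by the first two unit vectors.

**The sum.** Let $H=H^1+RH^0$ with $R$ large. All weights are nonzero and $\sum_j\sigma_j=0$, so (C1) holds. For real $t$ different from the nodes, counting signs gives

$$
i_+(S(t))=m+\sum_{j\le r:\ z_j>t}\sigma_j\ \ge\ m. \tag{13}
$$

*Outside $(-2,0)$.* The set $(\mathbb R\cup\{\infty\})\setminus(-2,0)$ is compact. On it, $(1+t^2)G^0$ and $(1+t^2)G^1$ are continuous. The first is positive semidefinite, and the second is positive definite on the kernel of the first.

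By compactness, $(1+t^2)G\succ0$ on this whole set for large $R$. At $t=\infty$ this is (C2). At the finite points, Eqs. (2) and (13) give (C3).

*Inside $[-2,0]$.* Given $t$, delete the real mode $j$ whose node is nearest to $t$. Mark the quantities of the remaining system by a bar. The remaining terms of $G^1$ are bounded uniformly in $t$, while $G^0$ is uniformly positive definite on $[-2,0]$. So $\bar G(t)\succ0$ for large $R$, and Eq. (2) gives

$$
i_+(S(t)|_{\mathcal N})\ge i_+(\bar S(t)|_{\bar{\mathcal N}})=i_+(\bar S(t)).
$$

Choose $t'$ close to $z_j$ with $h_j(z_j-t')<0$. No other node lies between $t$ and $t'$. Hence

$$
i_+(\bar S(t))=i_+(\bar S(t'))=i_+(S(t'))\ge m
$$

by Eq. (13). This proves (C3), and Thm. 2.1(b) completes the proof. ∎
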